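# How often Morozov's discrepancy principle is solvable for nonlinear operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for how many noise levels the discrepancy principle $\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta$ can be satisfied in nonlinear Tikhonov regularization. Let $F$ be weakly sequentially closed and Lipschitz continuous on bounded subsets of a convex domain, and let the a priori guess be a point of the domain that is not a solution. For $c_1\ge24$ and large $n$, we show that at least $c\log n$ of the noise levels $2^{-1},\dots,2^{-n}$ admit a parameter for all data within the noise level.

The order $\log n$ cannot be improved. For the autoconvolution operator on $H_0^s$, $s>0$, we construct a dense set of pairs of minimum-norm solution and a priori guess for which only $O(\log n)$ of these levels admit a parameter, whatever the value of $c_1$. Here the data error is either at most a fixed fraction of $\delta$, or has norm $\delta$ and a fixed direction not orthogonal to the range of the derivative. For each rate exponent below $1/2$, the pairs can be chosen so that an a priori parameter choice attains that rate.

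## 1 Introduction

We consider an ill-posed equation
$$F(x)=y, \tag{1}$$
where $F:D(F)\subset X\to Y$ acts between real Hilbert spaces. Instead of $y$ we are given data with
$$\|y^\delta-y\|\le\delta. \tag{2}$$
For an a priori guess $\bar x$ put $R(x)=\|x-\bar x\|^2$. A solution $x_*$ of (1) with the least value of $R$ is called an $\bar x$-minimum-norm solution. Tikhonov regularization approximates it by a global minimizer $x_\alpha^\delta$ of
$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha R(x). \tag{3}$$
Under a source condition and a smallness condition, the choice $\alpha\sim\delta$ gives the rate $O(\sqrt\delta)$ [6]. Morozov's discrepancy principle instead asks for a parameter $\alpha>0$ and a minimizer with
$$\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta. \tag{4}$$

For nonlinear $F$ the residual may jump as $\alpha$ varies, so the solvability of (4) is a real question; see [10], and [11, Example 2.4] for a related example. Scherzer [15] obtained solvability under a structural condition on $F'$.

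Ramlau's report [12], which is our starting point, asserts in Theorem 2.6 that (4) is solvable whenever $F$ is strongly continuous, $c_1>1$ and $\|y^\delta-F(\bar x)\|>c_1\delta$. Its first application is the autoconvolution operator. The proof identifies the limits of minimizers from the left and from the right of a parameter, although these may be different minimizers. Later work makes further assumptions:

- The journal version [13] uses a source condition and a lower bound on $c_1$; see the account in [5].
- Anzengruber and Ramlau [3] assume that no two minimizers for the same $\alpha$ have residuals on opposite sides of the admissible interval.
- Ding, Li, Han and Wang [5] prove solvability under a tangential cone condition, if $c_1$ is at least $3$ plus twice the cone constant.

The sequential discrepancy principle [2] avoids the question by giving up the two-sided condition (4).

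Thus it is known that (4) can fail. Our aim is to determine how much of the assertion in [12] is true without source or structural conditions. Call a noise level $\delta$ *safe* if (4) is solvable for every $y^\delta$ with (2). We prove two matching bounds, neither of which we have found in the literature.

- Under assumption (A) below and for $c_1\ge24$, at least $c\log n$ of the levels $2^{-1},\dots,2^{-n}$ are safe when $n$ is large (Theorem 2.4).
- For autoconvolution there is a dense set of pairs $(x_*,\bar x)$ for which (4) is solvable at only $O(\log n)$ of these levels, for every $c_1$ (Theorem 3.5 and Corollary 3.6). This holds if $\|y^\delta-y\|\le\vartheta\delta$ with fixed $\vartheta<1$. It also holds if $y^\delta=y+\delta e$ with a fixed unit vector $e$ such that $F'(x_*)^*e\ne0$.

So, on the first example of [12], the principle can fail at a proportion of the dyadic noise levels that tends to one. This can happen while an a priori choice converges with any prescribed rate $O(\delta^{\kappa/2})$, $0<\kappa<1$.

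Section 2 contains the existence results. Section 3 gives the examples, which also show that the exponents in Section 2 cannot be improved.

## 2 Existence of a parameter at infinitely many noise levels

### 2.1 Assumptions on the operator

In this section we assume the following.

**(A)** $D(F)$ is convex and contains $\bar x$. The operator $F$ is weakly sequentially closed and Lipschitz continuous on bounded subsets of $D(F)$. Equation (1) is solvable, and $F(\bar x)\neq y$.

The conditions on $F$ hold for every strongly continuous operator with Lipschitz continuous derivative on a closed convex domain. By the usual weak compactness argument [6], $x_*$ exists, and so do minimizers of
$$\|F(x)-z\|^\gamma+\beta R(x),\qquad z\in Y,\quad \beta>0,\quad 1<\gamma\le2. \tag{5}$$

To keep track of the smoothness of $x_*$, we use the inequality
$$R(x_*)-R(x)\le M\|F(x)-y\|^\kappa\qquad\text{for all }x\in D(F), \tag{6}$$
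with $M>0$ and $\kappa\in[0,1]$. **For $\kappa=0$ this is no restriction**, since we may take $M=R(x_*)$, with $0^0=1$. For $\kappa>0$ it is a weak form of a variational source condition [8].

We put $\rho=\|x_*-\bar x\|$, let $\ell$ be a Lipschitz constant of $F$ on $\{x\in D(F):\|x-\bar x\|\le2\rho\}$, and set $\rho_0=\|F(\bar x)-y\|/(2\ell)$.

### 2.2 Tikhonov functionals with a smaller exponent

We shall find the safe levels for the quadratic functional (3) among the residuals of (5) with $\gamma<2$ and exact data. The first estimate is familiar for $\gamma=2$ and differentiable $F$, where it follows from the Euler equation; see e.g. [9].

**Proposition 2.1** *Let $x$ minimize (5), and suppose that $\|x-\bar x\|\le2\rho$ and $\|F(x)-y\|\le\frac12\|F(\bar x)-y\|$. Then*
$$\|F(x)-z\|^{\gamma-1}\ge\beta\rho_0/\ell.$$

Proof:
We have $\ell\|x-\bar x\|\ge\|F(x)-F(\bar x)\|\ge\frac12\|F(\bar x)-y\|$, so $\|x-\bar x\|\ge\rho_0$. Put $t=\|F(x)-z\|$. Comparing $x$ with $x+\lambda(\bar x-x)$, $0<\lambda<1$, gives
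$$\beta(2\lambda-\lambda^2)\|x-\bar x\|^2\le(t+\lambda\ell\|x-\bar x\|)^\gamma-t^\gamma .$$
Dividing by $\lambda$ and letting $\lambda\to0$, we obtain $2\beta\|x-\bar x\|\le\gamma\ell t^{\gamma-1}$. The claim follows because $\gamma\le2$. □

**Proposition 2.2** *Let (6) hold and let $1<\gamma\le2$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, the functional (5) with $z=y$ and a suitable $\beta$ has a minimizer $x_0$ with*
$$c\,\varepsilon^{(\gamma-\kappa)/(\gamma-1)}\le\|F(x_0)-y\|\le\varepsilon .$$

Proof:
Take $\beta=\varepsilon^{\gamma-\kappa}/M$, let $x_0$ be a minimizer, and put $t=\|F(x_0)-y\|$. Comparison with $x_*$ gives
$$t^\gamma\le\beta\,(R(x_*)-R(x_0))\le\varepsilon^{\gamma-\kappa}t^\kappa.$$
Hence $t\le\varepsilon$ and $\|x_0-\bar x\|\le\rho$. For small $\varepsilon$, Proposition 2.1 yields the lower bound. □

If $\gamma<2$, such a residual level persists, up to a constant factor, when we pass to the quadratic functional and perturb the data.

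**Proposition 2.3** *For each $\gamma\in(1,2)$ there is a constant $c_\gamma$, depending only on $\gamma$, with the following property. Let $x_0$ minimize (5) with $z=y$, and let $\delta=\frac14\|F(x_0)-y\|>0$. Then there is $\alpha>0$ such that*
$$\delta<\|y^\delta-F(x_\alpha^\delta)\|\le c_\gamma\delta$$
*for all data with (2) and all minimizers of $J_\alpha$. For $\gamma$ sufficiently close to $1$ one can take $c_\gamma=12$.*

Proof:
Put $A=25/(4^\gamma-2^\gamma)$ and $\alpha=A\beta\delta^{2-\gamma}$. Let $x$ minimize $J_\alpha$, and write $\|y^\delta-F(x)\|=r\delta$. The minimizing properties of $x$ and of $x_0$ give
$$r^2\delta^2\le25\delta^2+\alpha\,(R(x_0)-R(x)),$$
$$\beta\,(R(x_0)-R(x))\le\big((r+1)^\gamma-4^\gamma\big)\delta^\gamma .$$
Therefore
$$G_\gamma(r):=r^2-25-A\big((r+1)^\gamma-4^\gamma\big)\le0 .$$
By the choice of $A$ we have $G_\gamma(r)=r^2+A(2^\gamma-(r+1)^\gamma)$, which is positive on $[0,1]$. So $r>1$. Since $\gamma<2$, the function $G_\gamma$ is also positive for large $r$, which gives $c_\gamma$.

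As $\gamma\to1$ we have $G_\gamma(12)\to 6.5$. For $\gamma\le1.1$ we have $A\le12.5$, and so
$$G_\gamma'(r)\ge2r-14(r+1)^{1/10}>0\qquad\text{for }r\ge12.$$
Hence $G_\gamma>0$ on $[12,\infty)$ when $\gamma$ is close to $1$. □

**Theorem 2.4** *Let (A) hold.*

1. *There is an absolute constant $p>1$ such that, for $c_1\ge24$ and all sufficiently small $\varepsilon$, the interval $[\varepsilon^p,\varepsilon]$ contains a safe level of the form $2^{-j}$. In particular, for large $n$ at least $c\log n$ of the levels $2^{-1},\dots,2^{-n}$ are safe, with an absolute constant $c>0$.*
2. *If (6) holds, then $p$ can be any number greater than $2-\kappa$, provided that $c_1$ exceeds a constant depending only on $p$ and $\kappa$.*

Proof:
Let $\gamma\in(1,2)$ and $p>(\gamma-\kappa)/(\gamma-1)$. Take $x_0$ from Proposition 2.2 and $\delta,\alpha$ from Proposition 2.3. Choose $\delta'=2^{-j}\in(\delta/2,\delta]$. For small $\varepsilon$ we have $\delta'\in[\varepsilon^p,\varepsilon]$.

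All data with error at most $\delta'$ satisfy (2). For these data the minimizers of $J_\alpha$ have residuals in $(\delta,c_\gamma\delta]\subset[\delta',2c_\gamma\delta']$. So $\delta'$ is safe if $c_1\ge2c_\gamma$.

For part 1, take $\kappa=0$ and fix $\gamma$ with $c_\gamma=12$. The count follows by using the disjoint intervals $[\varepsilon_i^p,\varepsilon_i]$ with $\varepsilon_i=2^{-(2p)^i}$. For part 2, take $\gamma$ close to $2$. □

To have a parameter at every small noise level, one can widen the interval in (4). An upper bound $O(\sqrt\delta)$ is known in a related setting; see [5, (1.4)]. We record the following simple variant because Section 3 will show that its exponent is sharp for $\kappa<1$.

**Proposition 2.5** *Let (6) hold. There is $C$ such that, for all sufficiently small $\delta$ and all data with (2), some $\alpha>0$ gives*
$$\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le C\delta^{1/(2-\kappa)} .$$

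Proof:
Take $\alpha=\ell\delta/\rho_0$ and a minimizer $x$ with residual $r$. Then $r^2+\alpha R(x)\le\delta^2+\alpha\rho^2$. For small $\delta$ this shows that $r\le1$ and that Proposition 2.1 applies with $\gamma=2$. Hence $r\ge\delta$. Now (6) gives $r^2\le\delta^2+\alpha M(2r)^\kappa\le C\delta r^\kappa$. □

For $\kappa=1$, all small noise levels are thus safe once $c_1$ is large enough. We shall see that this is false for every $\kappa<1$.

## 3 Examples

The first example shows that Theorem 2.4 needs a lower bound on $c_1$. The second is our main construction.

### 3.1 A scalar equation

**Proposition 3.1** *For each $c_1\in[1,3)$ there is a problem with $X=Y=\mathbb R$ that satisfies (A) and for which no sufficiently small noise level is safe.*

Proof:
Choose $\lambda>1$ with $c_1-1<2(1-1/\lambda)$. Let $g$ be the continuous function on $[0,\infty)$ with $g(0)=0$ and $g'(t)=(t/\lambda^k)^3$ for $\lambda^k<t<\lambda^{k+1}$, $k\in\mathbb Z$. Put
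$$D(F)=[0,1],\qquad F(x)=g^{-1}(2x-x^2),\qquad \bar x=1,\qquad y=0.$$
Since $g'\ge1$, (A) holds. In the variable $t=F(x)$, the functional (3) is $(t-y^\delta)^2+\alpha(1-g(t))$.

Given a small $\delta$, choose $k$ with $2\delta/\lambda\le\lambda^k<2\delta$. Then $\lambda^{k+1}-\lambda^k>(c_1-1)\delta$. Taking $y^\delta$ slightly greater than $\lambda^k-\delta$, we get
$$|y^\delta|<\delta,\qquad [y^\delta+\delta,\;y^\delta+c_1\delta]\subset(\lambda^k,\lambda^{k+1}).$$
A minimizer $t\ge0$ with (4) would lie in this interval and satisfy $2(t-y^\delta)=\alpha g'(t)$. The second derivative of the functional would then be $2-6(t-y^\delta)/t$. This is at most $-1$, because $t\le2(t-y^\delta)$, and we have a contradiction. □

### 3.2 The autoconvolution operator

Fix $s>0$. Write $\hat x(\xi)=\int x(\tau)e^{-i\xi\tau}d\tau$ and $d\nu=(1+\xi^2)^s\,d\xi$. Let $X=H_0^s(-1,1)$ be the completion of the real functions in $C_c^\infty(-1,1)$ in the norm given by $\|x\|^2=\int|\hat x|^2d\nu$. Put
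$$F:X\to Y=L^2(-2,2),\qquad F(x)=x*x .$$
This operator is strongly continuous and has the Lipschitz continuous derivative $F'(x)g=2x*g$ [12, Section 3.1].

Let $y=F(x_*)$. Since $\widehat{F(x)}=\hat x^2$, we have
$$|\hat x(\xi)^2-\hat x_*(\xi)^2|\le\|F(x)-y\|_{L^1}\le2\|F(x)-y\|\qquad(\xi\in\mathbb R). \tag{7}$$
The Fourier transforms are entire, so the only solutions of (1) are $\pm x_*$. For $x_*\neq 0$, the element $x_*$ is therefore the unique $\bar x$-minimum-norm solution exactly when $(x_*,\bar x)$ belongs to
$$\mathcal P=\{(x_*,\bar x)\in X\times X:\ \langle x_*,\bar x\rangle>0\}.$$

We shall give $|\hat x_*|$ deep minima at the frequencies $\pm4^k$. Reversing the sign of $\hat x_*$ beyond such a minimum hardly changes the data. This source of instability is well known in phase retrieval [1, 7], and Fourier representations were used for variational source conditions in deautoconvolution in [4]. Our task is to tune the minima so that global minimizers of (3) avoid all residual levels between those of consecutive sign reversals.

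Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $k$, $\xi$, $x$, $\alpha$ or $\delta$, nor on the data unless this is stated. The symbol $\asymp$ denotes two-sided bounds with such constants.

**The profile.** Fix $\kappa\in[0,1)$ and $m\ge(2s+2)/(1-\kappa)$. Put $q=2-\kappa\in(1,2]$ and $b_k=4^k$ for $k\ge0$. Define a continuous function $w$ on $[0,\infty)$ by
$$w=1\ \text{ on }[0,1],\qquad w(b_k)=q^k,\qquad w=\kappa q^k\ \text{ on }[2b_k,3b_k],$$
and by linear interpolation on $[b_k,2b_k]$ and $[3b_k,b_{k+1}]$. Set
$$W(\xi)=(1+|\xi|)^{-m}e^{-w(|\xi|)} .$$
On $[b_k,b_{k+1}]$ we have $|w'(\xi)|\le q^{k+1}4^{-k}\le4/\sqrt\xi$ almost everywhere. Hence $|w(|\xi|)-w(|\zeta|)|\le8\sqrt{|\xi-\zeta|}$, and
$$W(\xi)\le Ce^{9\sqrt{|\xi-\zeta|}}\,W(\zeta)\qquad(\xi,\zeta\in\mathbb R). \tag{8}$$

We use three sequences:
$$t_k=W(b_k)^2\asymp4^{-2mk}e^{-2q^k},\qquad h_k=4^{-2mk}e^{-2\kappa q^k},\qquad\Lambda_k=4^{(2s+1)k}.$$
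Thus $W^2\asymp h_k$ on $[2b_k,3b_k]$, and both $[2b_k,3b_k]$ and $[-b_{k+1},b_{k+1}]$ have $\nu$-measure $\asymp\Lambda_k$. The choices of $q$ and $m$ give
$$\frac{t_k^2}{h_k}\asymp t_{k+1},\qquad\frac{t_k}{h_k}\to0,\qquad\Lambda_kt_k\to0,\qquad\Lambda_kh_k\le Ct_k^\kappa . \tag{9}$$
From the definition of $w$ we also have
$$W^2\ge ct_k\ \text{ on }[-3b_k,3b_k],\qquad W\text{ decreases on }[3b_k,b_{k+1}]. \tag{10}$$

**Compact support.** Let $\mathcal G$ be the space of real $f\in C_c^\infty(-1,1)$ with $\hat f(\xi)=O(e^{-B\sqrt{|\xi|}})$ for every $B>0$. There are even, nonnegative Gevrey bump functions of order $3/2$ with arbitrarily small support, and their Fourier transforms are $O(e^{-c|\xi|^{2/3}})$ [14, Chapter 1]. Mollifying with them shows that $\mathcal G$ is dense in $X$.

Choose an even $\psi\in\mathcal G\setminus\{0\}$ supported in $(-\frac12,\frac12)$, and put
$$\chi=(\psi*\psi)^2,\qquad K=\hat\chi=\tfrac1{2\pi}\,\hat\psi^2*\hat\psi^2.$$
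Then $\chi\in\mathcal G$. Moreover $K>0$ everywhere, because $\hat\psi$ is real and has only isolated zeros.

Let $\sigma_k=1$ on $[-b_k,b_k]$ and $\sigma_k=-1$ elsewhere. Define $\varphi$ and $\varphi_k$ by
$$\hat\varphi=W*K,\qquad\hat\varphi_k=(\sigma_kW)*K .$$
By (8), $|\hat\varphi_k|\le\hat\varphi\asymp W$. The functions $\varphi$ and $\varphi_k$ are real, lie in $H^s(\mathbb R)$, and are products of $\chi$ with continuous functions. So they belong to $X$. By dominated convergence, $\varphi_k\to\varphi$ in $X$.

**The pairs.** For $f,\bar f\in\mathcal G$ and $\mu>0$ we set
$$x_*=f+\mu\varphi,\qquad\bar x=\bar f-\mu\varphi,\qquad x_k=f+\mu\varphi_k . \tag{11}$$
The Fourier transforms of these three functions are denoted by $u$, $v$ and $u_k$.

**Proposition 3.2** *The pairs $(x_*,\bar x)\in\mathcal P$ of the form (11) for which $u$ has no real zero are dense in $\mathcal P$. Each of them satisfies $F(\bar x)\ne y$ and*
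$$|u|\asymp W,\qquad|v|+|u_k|\le CW,\qquad|u-v|\ge cW\ \text{ for large }|\xi|. \tag{12}$$

Proof:
The set $\mathcal P$ is open, $\mathcal G$ is dense and $\mu$ may be arbitrarily small. Hence the pairs (11) are dense in $\mathcal P$.

Replacing $f$ by $f+a_1\chi+a_2\chi'$ with real $a_1,a_2$ changes $u$ into $u+(a_1+ia_2\xi)K$. This function vanishes at $\xi=0$ only for $(a_1,a_2)$ on one line. It vanishes at some $\xi\ne0$ only for $(a_1,a_2)$ on the smooth curve
$$\xi\mapsto-\left(\frac{\operatorname{Re}u(\xi)}{K(\xi)},\ \frac{\operatorname{Im}u(\xi)}{\xi K(\xi)}\right).$$
Both sets have planar measure zero. So an arbitrarily small change of $f$ removes all real zeros.

By (8), $W(\xi)\ge ce^{-9\sqrt{|\xi|}}$. Therefore
$$|\hat f(\xi)|+|\hat{\bar f}(\xi)|\le CW(\xi)e^{-19\sqrt{|\xi|}}. \tag{13}$$
Together with $|\hat\varphi_k|\le\hat\varphi\asymp W$, the continuity of $u$ and the absence of zeros, this proves (12). Finally, $\bar x\ne x_*$ by (12), and $\bar x\ne-x_*$ because $\langle x_*,\bar x\rangle>0$. Thus $F(\bar x)\ne y$. □

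From now on we fix such a pair and put
$$P_k=\int_{|\xi|\le b_k}|u-v|^2\,d\nu .$$
For large $k$ we have
$$P_{k+1}-P_k\ge c\Lambda_kh_k,\qquad0\le R(x_*)-P_k\le C\Lambda_kh_k. \tag{14}$$
The first estimate follows from (12) by integrating over $[2b_k,3b_k]$. The second uses $w\ge\kappa q^k$ on $[b_k,\infty)$.

The next two propositions show that a residual of order $t_k$ suffices to lower the penalty to about $P_k$, whereas a small multiple of $t_k$ does not bring it much below $P_{k+1}$.

**Proposition 3.3** *For all $k$,*
$$\|F(x_k)-y\|\le Ct_k,\qquad R(x_k)\le P_k+C\Lambda_kt_k .$$

Proof:
Put $d=d(\xi)=\big||\xi|-b_k\big|$. If $\sigma_k(\zeta)\ne\sigma_k(\xi)$, then $|\xi-\zeta|\ge d$. By (8) and the decay of $K$,
$$|\hat\varphi_k(\xi)-\sigma_k(\xi)\hat\varphi(\xi)|\le CW(\xi)\int_{|\zeta|\ge d}K(\zeta)e^{9\sqrt{|\zeta|}}\,d\zeta\le CW(\xi)e^{-19\sqrt d}.$$
We have
$$u_k-\sigma_ku=\mu(\hat\varphi_k-\sigma_k\hat\varphi)+(1-\sigma_k)\hat f,\qquad u+v=\hat f+\hat{\bar f}.$$
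For $|\xi|>b_k$ we have $d\le|\xi|$, so (13) bounds the terms with $\hat f$ and $\hat{\bar f}$ by $CWe^{-19\sqrt d}$. Also $W(\xi)^2\le Ct_ke^{18\sqrt d}$ by (8). It follows that
$$W|u_k-\sigma_ku|\le Ct_ke^{-\sqrt d}\ \text{ on }\mathbb R,\qquad W|u+v|\le Ct_ke^{-\sqrt d}\ \text{ for }|\xi|>b_k. \tag{15}$$
Hence
$$|u_k^2-u^2|=|u_k-\sigma_ku|\,|u_k+\sigma_ku|\le Ct_ke^{-\sqrt d},$$
and Plancherel's theorem gives the first claim.

By (12),
$$|u_k-v|^2\le\begin{cases}|u-v|^2+CW|u_k-u|,&|\xi|\le b_k,\\ CW\big(|u_k+u|+|u+v|\big),&|\xi|>b_k.\end{cases}$$
The second claim now follows from (15) and $\int e^{-\sqrt d}\,d\nu\le Cb_k^{2s}\le C\Lambda_k$. □

**Proposition 3.4** *There is $c_0>0$ such that the following holds for all large $k$. If $x\in X$ and $\|F(x)-y\|\le t\le c_0t_k$, then*
$$R(x)\ge P_{k+1}-C\Lambda_kt. \tag{16}$$
*If in addition $R(x)\le R(x_*)+\langle x_*,\bar x\rangle$, then*
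$$\|x-x_*\|^2\le2\big(R(x)-R(x_*)\big)+4\big(R(x_*)-P_{k+1}\big)+C\Lambda_kt. \tag{17}$$

Proof:
Choose $a>0$ with $|u|\ge aW$. Put $S=[-b_{k+1},b_{k+1}]$ and
$$I=\{\xi\in S:\ a^2W(\xi)^2>2t\}.$$
For small $c_0$, (10) shows that $I$ contains $[-3b_k,3b_k]$ and is an interval.

On $I$, (7) gives $|(\hat x/u)^2-1|<1$, so the real part of $\hat x/u$ does not vanish there. By continuity it has a constant sign $\sigma\in\{1,-1\}$. Hence $|\hat x+\sigma u|\ge|u|$ on $I$, and (7) yields
$$|\hat x-\sigma u|\le2t/|u|\le\sqrt{2t}\qquad\text{on }I.$$
On $S\setminus I$, the quantities $W^2$, $|u|^2$ and $|\hat x|^2$ are all at most $Ct$. In both cases
$$W|\hat x-\sigma u|+|\hat x-\sigma u|^2\le Ct\qquad\text{on }S. \tag{18}$$
Since $|\sigma u-v|\le CW$, we obtain
$$R(x)\ge\int_S|\hat x-v|^2d\nu\ge\int_S|\sigma u-v|^2d\nu-C\Lambda_kt. \tag{19}$$

Suppose that $\sigma=-1$. As $k\to\infty$, the last integral tends to $\|x_*+\bar x\|^2=R(x_*)+4\langle x_*,\bar x\rangle$, and $\Lambda_kt_k\to0$. For large $k$ we get $R(x)\ge R(x_*)+2\langle x_*,\bar x\rangle$. This implies (16), and it excludes $\sigma=-1$ under the additional assumption.

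If $\sigma=1$, then (19) gives (16). It also gives
$$\int_{\mathbb R\setminus S}|\hat x-v|^2d\nu\le R(x)-P_{k+1}+C\Lambda_kt.$$
To obtain (17), estimate $|\hat x-u|^2$ by (18) on $S$, and by $2|\hat x-v|^2+2|u-v|^2$ outside $S$. □

**Theorem 3.5** *Let $F$ be the autoconvolution operator on $H_0^s(-1,1)$, $s>0$, and let $\kappa\in[0,1)$. For a dense set of pairs $(x_*,\bar x)\in\mathcal P$, conditions (A) and (6) hold together with the following statements.*

1. *There are $C_0>0$ and a decreasing sequence $(t_k)$ with $\log(1/t_k)=2(2-\kappa)^k+O(k)$ such that*
$$\|y^\delta-F(x_\alpha^\delta)\|\notin\Big(\|y^\delta-y\|+C_0t_{k+1},\ \ t_k/C_0\Big] \tag{20}$$
*for all large $k$, uniformly over all $y^\delta\in Y$, all $\alpha>0$ and all minimizers $x_\alpha^\delta$.*
2. *If $\kappa>0$, then $x_*,\bar x\in C_c^\infty(-1,1)$. Moreover, under (2) the choice $\alpha=\delta^{2-\kappa}$ gives $\|x_\alpha^\delta-x_*\|=O(\delta^{\kappa/2})$.*

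Proof:
We take the pairs of Proposition 3.2, which satisfy (A).

*Part 1.* Let $x$ minimize $J_\alpha$, and put $r=\|y^\delta-F(x)\|$ and $\eta=\|y^\delta-y\|$. Assume that $k$ is large and
$$\eta\le r\le c_0t_k/2. \tag{21}$$
Then $\|F(x)-y\|\le2r$, and (16) gives
$$R(x)\ge P_{k+1}-C\Lambda_kr. \tag{22}$$

First we compare $x$ with $x_k$. By (22), Proposition 3.3, (14) and $t_k/h_k\to0$,
$$R(x)-R(x_k)\ge P_{k+1}-P_k-C\Lambda_kt_k\ge c\Lambda_kh_k .$$
So $J_\alpha(x)\le J_\alpha(x_k)$ implies $c\,\alpha\Lambda_kh_k\le(\eta+Ct_k)^2\le Ct_k^2$. By (9),
$$\alpha\Lambda_k\le Ct_{k+1}. \tag{23}$$

Next we compare $x$ with $x_{k+1}$. Proposition 3.3, (22) and (23) give
$$r^2\le(\eta+Ct_{k+1})^2+C\alpha\Lambda_k(r+t_{k+1})\le\eta^2+Ct_{k+1}(r+t_{k+1}). \tag{24}$$
If $r\ge t_{k+1}$, then $r(r-\eta)\le r^2-\eta^2\le Ct_{k+1}r$, and so $r\le\eta+Ct_{k+1}$. The same bound is trivial if $r<t_{k+1}$. This proves (20) for a sufficiently large $C_0\ge2/c_0$.

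*Condition (6).* Given a small $t>0$, choose $k$ with $c_0t_{k+1}<t\le c_0t_k$. By (9) and (14),
$$R(x_*)-P_{k+1}\le Ct_{k+1}^\kappa\le Ct^\kappa,\qquad\Lambda_kt\le C\Lambda_kt_k^{1-\kappa}t^\kappa\le Ct^\kappa. \tag{25}$$
With (16), this proves (6) when $t=\|F(x)-y\|$ is small and positive. For $t=0$, (6) holds because $x_*$ is a minimum-norm solution. For $t$ bounded away from zero, it follows from $R(x)\ge0$.

*Part 2.* For $\kappa>0$ we have $W\le e^{-\kappa q^k}$ on $[b_k,b_{k+1}]$. So $W$ decays faster than any power, and $\varphi$ is smooth.

Let $\alpha=\delta^{2-\kappa}$, and let $x$ be a minimizer with residual $r$. From $J_\alpha(x)\le J_\alpha(x_*)$ and (6) we get
$$R(x)-R(x_*)\le\delta^\kappa,\qquad r^2\le\delta^2+M\delta^{2-\kappa}(r+\delta)^\kappa .$$
The second inequality implies $r\le C\delta$, and so $\|F(x)-y\|\le C\delta$. For small $\delta$, (17) and (25) with $t=C\delta$ yield $\|x-x_*\|^2\le C\delta^\kappa$. □

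**Corollary 3.6** *Take a pair constructed in Theorem 3.5 and any $c_1\ge1$. Suppose that the data satisfy one of the following conditions:*

*(a) $\|y^\delta-y\|\le\vartheta\delta$ with a fixed $\vartheta<1$;*

*(b) $y^\delta=y+\delta e$ with a fixed $e$ such that $\|e\|=1$ and $F'(x_*)^*e\ne0$.*

*Then there is $C_1$ such that, for small $\delta$, (4) can be solvable only if*
$$\delta\in\bigcup_k\,[\,t_k/C_1,\ C_1t_k\,]. \tag{26}$$
*In particular, (4) is solvable for at most $O(\log n)$ of the levels $2^{-1},\dots,2^{-n}$.*

Proof:
Let a minimizer $x$ have residual $r\in[\delta,c_1\delta]$. Choose $k$ with
$$t_{k+1}/C_0<c_1\delta\le t_k/C_0 .$$
Then $k\to\infty$ as $\delta\to0$. For (26) it suffices to show that $\delta\le Ct_{k+1}$, where the constants may now depend on $\vartheta$ or $e$.

In case (a), (20) gives $\delta\le r\le\vartheta\delta+C_0t_{k+1}$, as required.

In case (b), choose $g\in X$ and $\vartheta<1$ with $\|e-F'(x_*)g\|<\vartheta$. A small positive multiple of $F'(x_*)^*e$ will do for $g$. We have
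$$F(x_{k+1}+\delta g)-y^\delta=F(x_{k+1})-y+\delta\big(F'(x_{k+1})g-e\big)+\delta^2F(g).$$
Since $x_k\to x_*$, it follows for small $\delta$ that
$$\|F(x_{k+1}+\delta g)-y^\delta\|\le\vartheta\delta+Ct_{k+1},\qquad R(x_{k+1}+\delta g)\le R(x_{k+1})+C\delta .$$
Condition (21) holds with $\eta=\delta$, so (22) and (23) are available. Comparing $x$ with $x_{k+1}+\delta g$, and using $\delta\le r$ and $\Lambda_k\ge1$, we obtain
$$r^2\le\vartheta^2\delta^2+Ct_{k+1}(r+t_{k+1}).$$
As after (24), this gives $\delta\le r\le\vartheta\delta+Ct_{k+1}$.

Each interval in (26) contains a bounded number of dyadic levels. Since $\log(1/t_k)\asymp(2-\kappa)^k$, only $O(\log n)$ of the intervals meet $[2^{-n},1]$. □

The directions excluded in (b) lie in a proper closed subspace, because $F'(x_*)x_*=2y\neq0$. For the frequently used rule
$$\tau_1\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le\tau_2\delta,\qquad 1<\tau_1\le\tau_2,$$
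the conclusion holds for all data with (2). This is case (a) with $\tau_1\delta$ in place of $\delta$.

The exponents of Section 2 are attained by the same pairs.

**Corollary 3.7** *Let $\kappa\in[0,1)$. Theorem 2.4 (2) is false for every $p\in(1,2-\kappa)$, however large $c_1$ is. In Proposition 2.5, the exponent $1/(2-\kappa)$ cannot be replaced by a larger one.*

Proof:
Use exact data, and note that $\log t_{k+1}/\log t_k\to2-\kappa$. For $\varepsilon=t_k/(2C_1)$ and large $k$, the interval $[\varepsilon^p,\varepsilon]$ misses the set (26). If $\theta>1/(2-\kappa)$, $C>0$ and $\delta=2C_0t_{k+1}$, then for large $k$ the interval $[\delta,C\delta^\theta]$ lies in the gap (20). □

### 3.3 Conclusions

Under (A) and for $c_1\ge24$, the number of safe levels among $2^{-1},\dots,2^{-n}$ is always at least of order $\log n$. For a dense set of deautoconvolution problems it is exactly of this order. In these problems, and for data as in Corollary 3.6, a parameter search that computes global minimizers and stops only when (4) holds does not terminate at most noise levels. The search proposed in [12] is of this type.

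Strong continuity, a Lipschitz continuous derivative, a smooth solution and an a priori rate with exponent arbitrarily close to $1/2$ do not prevent this. The results do not affect the error estimate of [12, Theorem 2.9] at those noise levels where a parameter exists.

We have not determined the least $c_1$ for which (A) guarantees arbitrarily small safe levels. By Propositions 2.2, 2.3 and 3.1, the infimum of such constants lies between $3$ and $12$.
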